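# The Possible Computational Orders of Convergence of Smooth Iterations and of Multi-Step Jarratt-like Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the numbers $p\in(1,\infty)$ to which the computational order of convergence can tend along a single convergent orbit of a $C^\infty$ iteration in finitely many real unknowns. A number $p$ occurs on an orbit lying in an analytic set of dimension at most $d$ if and only if it is algebraic and $\alpha\prod_i\max\{p,|p_i|\}\le p^d$. Here $\alpha$ is the leading coefficient, and the $p_i$ are the roots, of its minimal polynomial over $\mathbb Z$. With $N$ unknowns, the inequality for $d=N$ is therefore necessary. It is also sufficient if $N=2$ or $p$ is rational, but not in general. For an $m$-step Jarratt-like scheme at simple solutions of smooth systems of unrestricted size, the limits in $(1,\infty)$ are exactly the algebraic numbers $p\ge 2m-2$. In Banach spaces, they are all real numbers $p\ge2m-2$. The orbits that we construct start at specially chosen points.

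**Keywords:** computational order of convergence; multi-step scheme; Jarratt scheme; Banach space; Mahler measure

**MSC:** 65H10; 65J15; 11R06

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $\Omega\subset X$ be open, and let $H:\Omega\to Y$ be smooth, that is, of class $C^\infty$. A solution $\gamma$ of

$$H(x)=0\tag{1}$$

is called simple if $H'(\gamma)$ is invertible. It is usually approximated by an orbit $x_{n+1}=\Phi(x_n)$ of some iteration $\Phi$.

Our starting point is the Jarratt-like scheme of Ahmad et al. [1]. For $m\ge3$ and $k=1,\dots,m-3$, it is given by $x_{n+1}=y_m$, where

$$\begin{cases}
z_1=H'(x_n)^{-1}H(x_n), & y_1=x_n-z_1,\\
z_2=H'(x_n)^{-1}H(y_1), & y_2=y_1-3z_2,\\
z_3=H'(x_n)^{-1}H'(y_2)z_2,\\
z_4=H'(x_n)^{-1}H'(y_2)z_3, & y_3=y_1-\frac74z_2+\frac12z_3+\frac14z_4,\\
z_{2k+3}=H'(x_n)^{-1}H(y_{k+2}),\\
z_{2k+4}=H'(x_n)^{-1}H'(y_2)z_{2k+3}, & y_{k+3}=y_{k+2}-2z_{2k+3}+z_{2k+4}.
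\end{cases}\tag{2}$$

The order $3m-4$ is stated in [1]. Argyros et al. [2] studied the local convergence of (2) using only $H'$. They proposed to read the order from the orbit, by means of the Computational Order of Convergence (COC) or its approximate version (ACOC). This practice is widespread, and the relation of these quantities to other notions of order is well understood [3–5]. We ask which numbers it can return.

For a smooth iteration in one unknown, only integers appear. Interpolatory methods with memory give roots of indicial polynomials [6]. Without smoothness, the map $x\mapsto|x|^p$ gives any $p>1$; see [7] for orders under Hölder conditions.

The closest earlier result is due to Favre and Jonsson [8]. For a dominant superattracting holomorphic germ in $\mathbb C^2$, the orbits outside a pluripolar set converge at a common rate, which is a quadratic integer. Gignac and Ruggiero [9] refined the description of this rate, and Abate [10] lists its algebraicity in higher dimension as a problem. For degree growth of polynomial maps, algebraicity is proved in [11,12] under a gap condition on the dynamical degrees.

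These results concern one rate attached to the map. A computation follows a single orbit, and single orbits obey a different law. As an illustration, we shall see that

$$\Phi(\xi_0,\xi_1)=(\xi_1,\ \xi_1^2-\xi_0^5)$$

has an orbit whose COC tends to $5/2$. Yet no smooth iteration in two unknowns has a convergent orbit whose COC tends to $8/3$, and the limit $\pi$ is impossible with any finite number of unknowns.

We find this law. Theorem 1 shows that a limit $p\in(1,\infty)$ of the COC of a smooth iteration in $\mathbb R^N$ is algebraic and satisfies an inequality involving the dimension of the orbit. Theorem 2 shows that there is no other restriction when $N$ is free. Corollary 1 treats fixed $N$, and Theorem 3 finds all such limits for scheme (2) on smooth systems of unrestricted size. We do not assert that the COC always converges, and we do not study the rate of generic orbits.

Several ideas are borrowed. Algebraicity is derived from invariant valuations in [8,11]. Our counting argument adapts the Hilbert–Samuel bound for value semigroups [13]. A link between the Mahler measure and the number of distinct sums of powers is known; see [14]. Our binomial recurrences are modeled on the key polynomials of MacLane [15].

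Section 2 contains the results and their proofs, Section 3 gives examples, and Section 4 concludes.

## 2. Analysis

We first introduce the quantities used below. For a sequence $x_n\to\gamma$ in a normed space with $x_n\ne\gamma$, put $t_n=\|x_n-\gamma\|$, $L_n=-\ln t_n$ and $\beta_n=\|x_n-x_{n-1}\|$.

**Definition 1.** *The COC and the ACOC are, respectively,*

$$a_n=\frac{\ln(t_{n+1}/t_n)}{\ln(t_n/t_{n-1})},\qquad b_n=\frac{\ln(\beta_{n+1}/\beta_n)}{\ln(\beta_n/\beta_{n-1})}.$$

*The sequence has order $p$ if $1<p<\infty$, the numbers $a_n$ are defined for large $n$, and $a_n\to p$.*

If $a_n\to p>1$, then $t_{n+1}/t_n\to0$. If $b_n\to p>1$, then $\beta_{n+1}/\beta_n\to0$. In either case $\beta_{n+1}/t_n\to1$, so the two conditions are equivalent. They are unaffected by passing to an equivalent norm.

Let $p>1$ be algebraic of degree $\nu$. Its minimal polynomial

$$P(z)=\alpha(z-p_1)\cdots(z-p_\nu)$$

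is always taken with coprime integer coefficients and $\alpha>0$. Define

$$M(p)=\alpha\prod_{i=1}^{\nu}\max\{p,|p_i|\}.\tag{3}$$

This is the Mahler measure of the polynomial $P(pz)$. Clearly $M(p)\ge p^\nu$. Equality holds exactly when $\alpha=1$ and all $|p_i|\le p$, and then $p$ is called a *weak Perron number*. It is a *Perron number* if, in addition, its other conjugates have modulus less than $p$.

Let $\mathcal O$ be the ring of real analytic germs at $\gamma\in\mathbb R^N$, with maximal ideal $\mathfrak m$. Let $\mathcal I$ be the ideal of germs that vanish at $x_n$ for all large $n$. The *dimension of the orbit* is the Krull dimension of $\mathcal O/\mathcal I$, that is, the dimension of the smallest analytic germ containing its tail. It is at most $N$. It is at most $d$ if the orbit lies in the images of finitely many rational maps from $\mathbb R^d$, since these images lie in an algebraic set of dimension at most $d$.

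We use the following conditions (C).

$(C_1)$ $\Phi$ is a smooth map from a neighborhood of $\gamma\in\mathbb R^N$ into $\mathbb R^N$, and $\Phi(\gamma)=\gamma$.

$(C_2)$ $x_{n+1}=\Phi(x_n)$ and $x_n\neq\gamma$ for all $n$, and $x_n\to\gamma$.

$(C_3)$ The orbit has dimension at most $d$, where $d$ is a positive integer.

Condition $(C_3)$ always holds with $d=N$. Three lemmas prepare the first theorem.

**Lemma 1.** *Suppose that $\liminf a_n>1$. Suppose also that $a_{n+j}\to p<\infty$ for every $j\in\mathbb Z$, as $n\to\infty$ in an infinite set $\mathcal N$. Then $L_{n+j}/L_n\to p^j$ along $\mathcal N$ for every $j\ge0$.*

**Proof.** Put $\Delta_n=L_n-L_{n-1}$. There are $\theta>1$ and $n_0$ such that $a_n=\Delta_{n+1}/\Delta_n\ge\theta$ for $n\ge n_0$. These $\Delta_n$ have one sign, which is positive because $L_n\to\infty$. Hence $\Delta_n\to\infty$, and $\Delta_{n-i}/\Delta_n\le\theta^{-i}$ for $0\le i\le n-n_0$. By dominated convergence along $\mathcal N$,

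$$\frac{L_{n+j}}{\Delta_n}=\frac{L_{n_0}}{\Delta_n}+\sum_{n_0-n<i\le j}\frac{\Delta_{n+i}}{\Delta_n}\longrightarrow\sum_{i\le j}p^i=\frac{p^{j+1}}{p-1}.$$

Divide by the same relation for $j=0$. $\square$

**Lemma 2.** *Let $p>1$ be algebraic of degree $\nu$.*

(i) *There are arbitrarily large odd integers $h$ such that $q=p^h$ has the minimal polynomial $P_h(z)=\alpha^h\prod_i(z-p_i^h)$. For these $h$, we have $\mathbb Q(q)=\mathbb Q(p)$ and $M(q)=M(p)^h$.*

(ii) *If $M(p)=p^d$ for an integer $d$, then $p$ is a weak Perron number and $\nu=d$.*

**Proof.** (i) Let $e$ be a common multiple of the orders of those quotients $p_i/p_j$ that are roots of unity, and take $h\equiv1\pmod{2e}$. The numbers $p_i^h$ are then distinct, so $q$ has degree $\nu$. Moreover,

$$P_h(z^h)=\pm\prod_{\zeta^h=1}P(\zeta z).$$

Thus the coefficients of $P_h$, which are rational, are integers. Each factor on the right is nonzero modulo every prime ideal of $\mathbb Z[e^{2\pi i/h}]$, so these integers are coprime.

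(ii) We have $d\ge\nu$. Number the conjugates so that $|p_i|\le p$ exactly for $i\le s$. The product of the others is real, so

$$\alpha\prod_{i>s}p_i=\pm p^{\,d-s}.$$

Suppose that $s<\nu$, and apply a Galois automorphism sending $p$ to $p_\nu$. The modulus of the right side increases strictly. That of the left side cannot increase, since it already contains the $\nu-s$ largest conjugates. Hence $s=\nu$ and $\alpha=p^{d-\nu}$.

If $d>\nu$, this equation makes $p$ an algebraic integer. Then $\alpha=1$ and $p=1$, which is false. Thus $d=\nu$ and $\alpha=1$. $\square$

Let $S_p$ be the set of values at $p$ of all polynomials with nonnegative integer coefficients. For $p>1$, its bounded subsets are finite.

**Lemma 3.** *Let $p>1$. If $\#(S_p\cap[0,T))=O(T^d)$ as $T\to\infty$, then $p$ is algebraic and $M(p)\le p^d$.*

**Proof.** If $p$ were transcendental, the sums $c_0+c_1p+\dots+c_dp^d$ with integers $0\le c_j<k$ would give $k^{d+1}$ elements of $S_p$ of size $O(k)$. So $p$ is algebraic.

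Again let $|p_i|\le p$ exactly for $i\le s$. Take $h$ and $q$ as in Lemma 2(i), with $h$ so large that $|p_i|^h\ge16\nu^2q$ for $i>s$. Write

$$P_h(z)=Bz^s\prod_{i\le s}\Big(1-\frac{p_i^h}{z}\Big)\prod_{i>s}\Big(1-\frac z{p_i^h}\Big)=Bz^s\Big(1+\sum_{j\in\mathbb Z}E_jz^j\Big),$$

where $|B|q^s=M(p)^h$. With $R=4\nu q$, expanding the product gives

$$\sum_j|E_j|R^j\le\Big(1+\frac1{4\nu}\Big)^{\nu}-1<\frac12 .$$

By Gauss's lemma, a nonzero integer polynomial vanishing at $q$ has the form $P_hG$ with $G=\sum G_iz^i\in\mathbb Z[z]$. Choose $i$ maximizing $|G_i|R^i$, so that $|G_{i-j}|\le|G_i|R^j$ for all $j$. The coefficient of $z^{i+s}$ in $P_hG$ has modulus

$$|B|\,\Big|G_i+\sum_jE_jG_{i-j}\Big|\ge\frac{|B||G_i|}2\ge\frac{|B|}2 .$$

Thus every such polynomial has a coefficient of index at least $s$ and of modulus at least $|B|/2$.

Consequently, for $k>s$, the sums $\sum_{j<k}c_jq^j$ with integers

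$$0\le c_j<q^k\quad(j<s),\qquad 0\le c_j<|B|/2\quad(s\le j<k)$$

are distinct elements of $S_p$. There are at least $q^{sk}(|B|/2)^{k-s}$ of them, and for fixed $h$ their size is $O(q^k)$. Apply the hypothesis, take $k$th roots and let $k\to\infty$. This gives $q^s|B|/2\le q^d$, that is,

$$M(p)^h\le2p^{dh}.$$

Now take $h$th roots and let $h\to\infty$. $\square$

**Theorem 1.** *Suppose that conditions (C) hold and that the orbit has order $p$. Then $p$ is algebraic, and*

$$M(p)\le p^d.\tag{4}$$

*In particular, its degree is at most $d$. The same conclusions hold if the assumption on the order is replaced by the hypotheses of Lemma 1.*

**Proof.** We may take $\gamma=0$ and use the maximum norm. Fix a positive integer $T$. Only finitely many $j\ge0$ satisfy $p^j<T$. After passing to an infinite subset of $\mathcal N$, we can choose for each of them a component $\varphi_j$ of the iterate $\Phi^j$ such that $|\varphi_j(x_n)|=t_{n+j}$ for $n\in\mathcal N$.

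For each $s\in S_p\cap[0,T)$, choose a representation $s=\sum c_jp^j$ and put $g_s=\prod\varphi_j^{c_j}$. This is a smooth germ, and Lemma 1 gives

$$|g_s(x_n)|=t_n^{\,s+o(1)}\qquad(n\in\mathcal N).\tag{5}$$

We claim that the Taylor polynomials of degree less than $T$ of the $g_s$ are linearly independent in $\mathcal O/(\mathcal I+\mathfrak m^T)$. A relation with coefficients $\lambda_s$ would give

$$\sum_s\lambda_sg_s(x_n)=O(t_n^T).$$

Let $s_0$ be the least index with $\lambda_{s_0}\ne0$. By (5), the left side has modulus $t_n^{s_0+o(1)}$ along $\mathcal N$. This contradicts $s_0<T$ and proves the claim. Therefore

$$\#(S_p\cap[0,T))\le\dim_{\mathbb R}\mathcal O/(\mathcal I+\mathfrak m^T).\tag{6}$$

For large $T$, the right side is a polynomial in $T$ whose degree is the Krull dimension of $\mathcal O/\mathcal I$ ([16], Chapter 11). It is thus $O(T^d)$, and Lemma 3 applies. $\square$

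We turn to the converse. The notation $\asymp$ means that a quotient stays between two positive constants. We say that $p$ is *realized in $\mathbb R^N$* if some polynomial map $\Phi$ of $\mathbb R^N$, with $\Phi(0)=0$ and $\Phi'(0)$ nilpotent, has an orbit with

$$t_n\asymp\exp(-\rho p^n)\quad\text{for some }\rho>0.\tag{7}$$

Such an iteration is locally convergent. The orbit (7) has order $p$ and even satisfies $t_{n+1}\asymp t_n^p$.

Monomial maps give the simplest examples. Let $A$ be a nonnegative integer matrix with $Aw=pw$, where $p>1$ and all $w_i>0$. Then

$$\Phi(\xi)_i=\prod_j\xi_j^{A_{ij}}\quad\text{has the orbit}\quad x_n=\big(\exp(-p^nw_i)\big)_i.\tag{8}$$

A linear component $\Phi(\xi)_i=\xi_j$ forces $w_j=pw_i>w_i$, so $\Phi'(0)$ is nilpotent.

Other orders require cancellation at every step. For a polynomial $C=\sum C_iz^i$ with nonnegative integer coefficients, write $\xi^C=\prod\xi_i^{C_i}$.

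**Lemma 4.** *Let $r>1$ be algebraic, let $c\ge1$ be an integer, and put $p=r+c-1$. Let $Q$ be a positive integer multiple of the minimal polynomial of $r$, split as $Q=Q^+-Q^-$ according to the signs of its coefficients. Suppose that*

$$N>\deg Q\qquad\text{and}\qquad Q^+(r)<p\,r^{N-1}.$$

*Then, for every large $\rho$, the map*

$$\Phi(\xi_0,\dots,\xi_{N-1})=\big(\xi_0^{c-1}\xi_1,\ \dots,\ \xi_{N-2}^{c-1}\xi_{N-1},\ \xi^{Q^+}-\xi^{Q^-}\big)\tag{9}$$

*has an orbit whose $n$th point has the coordinates $\exp(-\rho r^ip^n+o(1))$, $0\le i<N$.*

**Proof.** Let $\sigma$ be the shift $(\sigma\delta)_n=\delta_{n+1}$ on real sequences, and put $U=\sigma-(c-1)$. We seek the coordinates in the form

$$\exp\big(-\rho r^ip^n+(U^i\delta)_n\big).$$

The first $N-1$ equations of the orbit hold for every $\delta$, since $p=(c-1)+r$ and $\sigma=(c-1)+U$. Divide the last equation by $\xi^{Q^-}$ and use $Q^+(r)=Q^-(r)$. It becomes

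$$(Q(U)\delta)_n=\ln\Big(1+\exp\big(-\rho\eta p^n+(D\delta)_n\big)\Big),\tag{10}$$

where $\eta=pr^{N-1}-Q^+(r)>0$ and $D=\sigma U^{N-1}-Q^-(U)$.

For $0<\theta<1$, consider the Banach space with norm $\|\delta\|=\sup_{n\ge0}\theta^{-n}|\delta_n|$. On it, $\|\sigma\|\le\theta$. The operator $Q(U)$ is a polynomial in $\sigma$ with constant term $Q(1-c)$. This term is nonzero, because $Q$ has no rational root other than possibly $r$. Fix $\theta$ so small that $Q(U)$ is invertible.

The function $y\mapsto\ln(1+\varepsilon e^y)$ and its derivative are positive and at most $\varepsilon e^y$. Hence, on the closed unit ball, both the norm and the Lipschitz constant of the right side of (10) are

$$O\Big(\sup_n\theta^{-n}e^{-\rho\eta p^n}\Big),$$

which tends to $0$ as $\rho\to\infty$. For large $\rho$, the contraction principle gives a solution of (10) in this ball. For this solution, $(U^i\delta)_n\to0$ for each $i$. $\square$

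Both $Q^+$ and $Q^-$ are nonzero. If $Q^\pm(1)\ge2$, then $\Phi'(0)$ is nilpotent, so (9) realizes $p$. If $Q^\pm(1)\ge c$, then (9) has no terms of degree less than $c$.

In particular, take $c=1$ and $Q=2P$. Then $Q^+(p)\le\alpha\prod_i(p+|p_i|)\le2^\nu M(p)$. Since $M(p)\ge p^\nu$, we obtain

$$2^\nu M(p)<p^N\quad\Longrightarrow\quad p\text{ is realized in }\mathbb R^N.\tag{11}$$

The next theorem removes the factor $2^\nu$ when dimension is measured on the orbit.

**Theorem 2.** *Let $p>1$ be algebraic, and let $d$ be a positive integer with $M(p)\le p^d$. Then $p$ is realized, in some $\mathbb R^N$, by an orbit of dimension at most $d$.*

**Proof.** *Case 1: $M(p)=p^d$.* By Lemma 2(ii), $p$ is a weak Perron number of degree $d$. We recall why a power of $p$ is a Perron number (cf. [17]).

Let $Z$ be the set of conjugates of modulus $p$, and put $k=\#Z$. The product of its elements is $\pm p^k$. Suppose that a Galois automorphism sends $p$ to $p'\in Z$. Applying it to $z\bar z=p^2$ for $z\in Z$, we see that it permutes $Z$. It therefore fixes the product, so $p'^k=p^k$. Thus $p^k$ is a Perron number.

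Lind [18] proved that every Perron number is the spectral radius of a primitive nonnegative integer matrix. Let $A_0$ be such a matrix for $p^k$. It has a positive eigenvector $w_0$ with entries in $\mathbb Q(p)$. The matrix $A$ of the map

$$(v_0,\dots,v_{k-1})\mapsto(v_1,\dots,v_{k-1},A_0v_0)$$

satisfies $Aw=pw$ for $w=(w_0,pw_0,\dots,p^{k-1}w_0)$. The entries of $w$ generate a free abelian group of rank at most $d$. Hence the coordinates of the orbit (8) are fixed Laurent monomials in at most $d$ parameters. This orbit has dimension at most $d$.

*Case 2: $M(p)<p^d$.* We realize a high power of $p$ in $\mathbb R^d$ and then subdivide its steps.

By Lemma 2(i), there is an odd $h\ge3$ such that $q=p^h$ has degree $\nu$ and $2^\nu M(q)<q^d$. The construction behind (11) gives a polynomial map $g$ of $\mathbb R^d$, with $g(0)=0$ and $g'(0)$ nilpotent, and an orbit $u_n$. Both $\|u_n\|$ and the first coordinate of $u_n$ are $\asymp\tau_n:=\exp(-\rho q^n)$. The first coordinate of $u_{n+l}$ is a polynomial in $u_n$ and is $\asymp\tau_n^{q^l}$. Taking products, we obtain for every $s\in S_q$ a polynomial whose value at $u_n$ is $\asymp\tau_n^s$.

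*Step 1: there is $w>0$ with $wp^j\in S_q$ for $0\le j<h$.* Write $p=f_0(q)$, where $f_0\in\mathbb Q[z]$ and $\deg f_0<\nu$. If a root $p_i^h$ of $P_h$ is real and nonnegative, then $p_i=f_0(p_i^h)$ is real. It is positive because $h$ is odd and $p_i\ne0$. Thus $f_0$ is positive at the zeros of $P_h$ in $[0,\infty)$. For a large integer $k$, the polynomial $f=f_0+kP_h^2$ is therefore positive on $[0,\infty)$, and $f(q)=p$.

By Pólya's theorem ([19], Theorem 56), a polynomial positive on $[0,\infty)$ has nonnegative coefficients after multiplication by any sufficiently high power of $1+z$. So there are positive integers $k_1,k_2$ such that $k_1(1+z)^{k_2}f(z)^j$ has nonnegative integer coefficients for $0\le j<h$. Take $w=k_1(1+q)^{k_2}$. We can now choose polynomials $\mu_j$ with

$$\mu_j(u_n)\asymp\tau_n^{\,wp^j},\qquad0\le j<h.$$

*Step 2: new coordinates.* Let $J$ be the ideal of polynomials $\psi$ on $\mathbb R^d$ with $\psi(u_n)=O(\tau_n^w)$. Its elements vanish at $0$. It contains the $\mu_j$ and all monomials of degree at least $w'=\lceil w\rceil$, and it is stable under $\psi\mapsto\psi\circ g$.

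Let $\Psi=(\Psi_1,\dots,\Psi_K)$ be a basis of the space of elements of $J$ of degree less than $2w'$. Every monomial of degree at least $w'$ is a product of monomials with degrees in $[w',2w')$. Hence every element of $J$ is a polynomial in $\Psi$ without constant term. Applied to $\mu_0$, this gives the lower bound in

$$\|\Psi(u_n)\|\asymp\tau_n^w.$$

It also gives a polynomial map $G$ with $G(0)=0$ and

$$G\circ\Psi=(\mu_1,\dots,\mu_{h-1},\Psi\circ g).$$

We can choose $G$ so that its last $K$ components form a map with nilpotent derivative at $0$. To do so, number the $\Psi_i$ so that $\Psi_1,\dots,\Psi_l$ give a basis of $J/J^2$. Write each $\Psi_i\circ g$ as a linear combination of these $l$ elements plus a polynomial in $\Psi$ with no terms of degree less than two. The derivative in question is then

$$\begin{pmatrix}B&0\\ *&0\end{pmatrix},$$

where $B$ represents composition with $g$ on $J/J^2$. Since $g'(0)$ is nilpotent, a high iterate of $g$ has no terms of degree less than $2w'$. Composition with this iterate sends $J$ into $J^2$, so $B$ is nilpotent.

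*Step 3: the iteration.* Put $V_0=V_h=\mathbb R^K$ and $V_j=\mathbb R^{h-j}\times\mathbb R^K$ for $1\le j<h$. Let $F_0=G:V_0\to V_1$. For $1\le j<h$, let $F_j:V_j\to V_{j+1}$ delete the first coordinate. On $V_0\oplus\dots\oplus V_{h-1}$, define

$$\Phi(v_0,\dots,v_{h-1})=\big(F_{h-1}(v_{h-1}),F_0(v_0),\dots,F_{h-2}(v_{h-2})\big).$$

The matrix $\Phi'(0)^h$ is block diagonal, and its blocks are the cyclic products of the $F_j'(0)$. One block is nilpotent by Step 2, so all of them are.

Start at $\Psi(u_0)\in V_0$. The orbit is

$$x_{hn}=\Psi(u_n)\in V_0,\qquad x_{hn+j}=\big(\mu_j(u_n),\dots,\mu_{h-1}(u_n),\Psi(u_{n+1})\big)\in V_j\quad(1\le j<h).$$

Since $\|\Psi(u_{n+1})\|\asymp\tau_n^{wp^h}$, we obtain for $0\le j<h$

$$\|x_{hn+j}\|\asymp\tau_n^{\,wp^j}=\exp(-\rho w\,p^{hn+j}).$$

This is (7). The orbit lies in $h$ polynomial images of $\mathbb R^d$, so its dimension is at most $d$. $\square$

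Next, we fix the number of unknowns. Let $\mathcal P_N$ be the set of orders of all orbits satisfying $(C_1)$ and $(C_2)$ in $\mathbb R^N$.

**Corollary 1.**

(i) *Every $p\in\mathcal P_N$ is algebraic and satisfies $M(p)\le p^N$. Every bounded subset of $\mathcal P_N$ is finite.*

(ii) *The union of the sets $\mathcal P_N$ is the set of real algebraic numbers greater than $1$.*

(iii) *A fraction $u/v>1$ in lowest terms belongs to $\mathcal P_N$ if and only if $v^N\le u^{N-1}$.*

(iv) *$\mathcal P_2$ consists exactly of the weak Perron numbers of degree two and the fractions $u/v>1$ in lowest terms with $v^2\le u$.*

**Proof.** (i) Apply Theorem 1 with $d=N$. The minimal polynomial of $p$ has degree at most $N$, and its integer coefficients have modulus at most $2^NM(p)\le(2p)^N$. This gives finiteness.

(ii) This follows from (i) and (11).

(iii) Since $M(u/v)=u$, the stated inequality is (4) with $d=N$, so it is necessary. If $v=1$, use the map $\xi\mapsto\xi^u$, completed by zero components. If $v\ge2$, the inequality is strict and $N\ge2$. Then Lemma 4 applies with $c=1$ and $Q(z)=vz-u$.

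(iv) Rational numbers are covered by (iii). If $\nu=2$, then $M(p)\le p^2$ says exactly that $p$ is a weak Perron number. Such a number has the minimal polynomial $z^2-sz-k$, where $s\ge0$ and $s^2+4k\ge5$. Put $l=\lfloor s/2\rfloor$, so that $l(s-l)+k=\lfloor(s^2+4k)/4\rfloor>0$. Now use (8) with

$$A=\begin{pmatrix}l&1\\ l(s-l)+k&s-l\end{pmatrix},\qquad w=\begin{pmatrix}1\\p-l\end{pmatrix}.\qquad\square$$

In computations, an order is accepted when successive values of the COC agree. The first part of the next result supports this rule asymptotically.

**Proposition 1.** *Suppose that $(C_1)$ holds.*

(i) *Let an orbit satisfy $(C_2)$, with $1<\liminf a_n\le\limsup a_n<\infty$ and $a_{n+1}-a_n\to0$. Then $a_n$ converges.*

(ii) *If $\Phi$ is analytic, then its orbits satisfying $(C_2)$ have only finitely many different orders.*

**Proof.** (i) The limit points of $a_n$ form a compact interval, because $a_{n+1}-a_n\to0$. Each of them satisfies the hypotheses of Lemma 1, so it is algebraic by Theorem 1. Hence the interval is a point.

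(ii) Put $\varphi_j(x)=\|\Phi^j(x)-\gamma\|_2^2$ for $0\le j\le N$. If one of these germs vanishes identically, no orbit satisfies $(C_2)$. Otherwise, apply resolution of singularities ([20], Section 4) to their product. It gives a proper surjective analytic map $\pi$ from an $N$-dimensional manifold onto a neighborhood of $\gamma$, such that each $\varphi_j\circ\pi$ is locally a monomial times a unit.

Cover the preimage of a compact neighborhood of $\gamma$ by finitely many such charts, on which the units and their reciprocals are bounded. In each chart, fix a nontrivial integer relation, with coefficients $k_0,\dots,k_N$, among the $N+1$ exponent vectors. For an orbit of order $p$, infinitely many $x_n$ lift to one chart, and $\sum_jk_j\ln\varphi_j(x_n)=O(1)$ for these $n$. Lemma 1 gives $\sum_jk_jp^j=0$. Only finitely many polynomials arise in this way. $\square$

Finally, we return to scheme (2). It can reproduce every polynomial iteration that has no terms of degree less than $2m-2$.

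**Lemma 5.** *Let $m\ge3$ and let $V$ be a Banach space. Let $g(u)=\sum_{k\ge2m-2}A_k(u,\dots,u)$ be a finite sum, where $A_k:V^k\to V$ is bounded and $k$-linear. There are a Banach space $W\supset V$ and a continuous polynomial operator $H$ on $W\times W$, with $H(0)=0$ and $H'(0)=I$, for which one iteration of (2) sends*

$$(u,0)\mapsto(0,g(u)),\qquad(0,u)\mapsto(g(u),0)\qquad(u\in V).$$

*If $V=\mathbb R^N$ and $g$ has rational coefficients, then $W$ can be taken finite-dimensional and $H$ with rational coefficients.*

**Proof.** Put $\ell=2m-4$. Let $W_i$ be the space of bounded $i$-linear maps $V^i\to V$, with $W_0=V$, and let $W=W_0\oplus\dots\oplus W_\ell$. Denote the $W_0$-component of $w\in W$ by $\bar w$.

For $u\in V$, let $K(u):W\to W$ vanish on $W_0$ and map $W_i$ to $W_{i-1}$ by inserting $u$ as the first argument. Then $K(u)$ is linear in $u$, its $\ell$th power has range in $W_0$, and $K(u)^{\ell+1}=0$.

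For $0\le i\le\ell$, define $G_i(u)\in W_i$ by inserting $u$ into the first $k-i$ arguments of $A_k$ and summing over $k$. The polynomial $G_i$ has no terms of degree less than two, and $K(u)^iG_i(u)=g(u)$.

With $\Gamma=(1+z)^{-1}$, consider the power series

$$f_1=\Gamma,\qquad f_2=(1-3\Gamma)\Gamma,\qquad f_j=\tfrac14(1-\Gamma)^{2j-4}(4+\Gamma)\Gamma\quad(3\le j\le m).$$

The series $f_1,\ f_2+2f_1,\ f_3,\dots,f_m$ vanish at $z=0$ to the distinct orders $0,1,2,4,\dots,\ell$. Hence $f_1,\dots,f_m$ are linearly independent modulo $z^{\ell+1}$. Choose rational numbers $\lambda_0,\dots,\lambda_\ell$ so that the functional $\Lambda(\sum c_iz^i)=\sum_{i\le\ell}\lambda_ic_i$ satisfies

$$\Lambda(f_j)=0\quad(j<m),\qquad\Lambda(f_m)=1.$$

Put $G=\sum_i\lambda_iG_i$ and $w_j=f_j(K(u))G(u)$. Then $\bar w_j=\Lambda(f_j)g(u)$. Moreover, $w_m\in W_0$, because $z^\ell$ divides $f_m$. Therefore

$$\bar w_j=0\quad(j<m),\qquad w_m=g(u).\tag{12}$$

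Obtain $F$ from $G$ by dividing each homogeneous part of degree $k$ by $k-1$. Then $F'(u)u-F(u)=G(u)$, $F(0)=0$ and $F'(0)=0$. Define

$$H(v,w)=\big(v+F(\bar w)+K(\bar w)v,\ \ w+F(\bar v)+K(\bar v)w\big).$$

Clearly $H(0)=0$ and $H'(0)=I$. At $x=(u,0)$ with $u\in W_0$, we have

$$H(x)=(u,F(u)),\qquad H'(x)(\xi,\eta)=\big(\xi,\ F'(u)\bar\xi+(I+K(u))\eta\big).$$

Thus $H'(x)$ is invertible, $y_1=(0,w_1)$, and $H'(x)^{-1}(0,\eta)=(0,(I+K(u))^{-1}\eta)$. Furthermore, whenever $\bar w=0$,

$$H(0,w)=(0,w),\qquad H'(0,w)(0,\eta)=(0,\eta).\tag{13}$$

We also have the identities

$$1-\tfrac74\Gamma+\tfrac12\Gamma^2+\tfrac14\Gamma^3=\tfrac14(1-\Gamma)^2(4+\Gamma),\qquad1-2\Gamma+\Gamma^2=(1-\Gamma)^2.\tag{14}$$

Induction on the substeps of (2), using (12)–(14), gives $y_j=(0,w_j)$ for $1\le j\le m$. Hence $y_m=(0,g(u))$. The assertion for $(0,u)$ follows by symmetry. The last statement is clear from the construction. $\square$

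**Theorem 3.** *Fix $m\ge3$.*

(i) *Let $\gamma$ be a simple solution of (1), with $H$ smooth. If an orbit of scheme (2) converges to $\gamma$ with order $p$, then $p\ge2m-2$. If $X=Y=\mathbb R^N$, then $p$ is also algebraic and $M(p)\le p^N$.*

(ii) *Every real algebraic number $p\ge2m-2$ is the order of such an orbit for some polynomial system with rational coefficients in finitely many unknowns.*

(iii) *Every real number $p\ge2m-2$ is the order of such an orbit for some continuous polynomial operator on a Banach space.*

**Proof.** (i) The scheme is unchanged when $H$ is replaced by $H'(\gamma)^{-1}H$. So we may take $\gamma=0$ and $H'(0)=I$. Put $t=\|x_n\|$ and $\Gamma=H'(x_n)^{-1}=I+O(t)$. Then $y_1,y_2=O(t^2)$ and $H'(y_2)=I+O(t^2)$. Also, $H(y)=y+O(t^2\|y\|)$ whenever $y=O(t^2)$. By (14),

$$y_3=\tfrac14(I-\Gamma)^2(4I+\Gamma)y_1+O(t^4),\qquad y_{k+3}=(I-\Gamma)^2y_{k+2}+O(t^2\|y_{k+2}\|).$$

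Hence $t_{n+1}=O(t_n^{2m-2})$, and Lemma 1 gives $p\ge2m-2$. The iteration map is smooth near $\gamma$, so Theorem 1 gives the rest.

(ii) Put $c=2m-2$. By Lemma 5, it suffices to find a polynomial map $g$ with rational coefficients, no terms of degree less than $c$, and an orbit satisfying (7). If $p=c$, take $g(u)=u^c$. If $p>c$, use Lemma 4 with $r=p-c+1$, with $Q$ equal to $c$ times the minimal polynomial of $r$, and with $N$ large.

(iii) Let $V$ be the space of bounded real functions on $[1,2]$ with the supremum norm. Define

$$g(u)(s)=u\big(ps/k(s)\big)^{k(s)},\qquad k(s)=\lfloor ps\rfloor.$$

Here $ps/k(s)\in[1,2]$ and $2m-2\le k(s)\le2p$, so Lemma 5 applies. The functions $u_n(s)=\exp(-p^ns)$ form an orbit of $g$ with $\|u_n\|=\exp(-p^n)$. $\square$

In particular, the order $3m-4$ stated in [1] and quoted in [2] cannot hold for all smooth systems.

## 3. Applications

We illustrate the results with some explicit orders.

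**Example 1.** *By Corollary 1(iv), smooth iterations in two unknowns have exactly sixteen possible orders in $(1,3]$. They are listed in Table 1.*

**Table 1.** The elements of $\mathcal P_2\cap(1,3]$.

| Type | Orders |
|---|---|
| Rational | $2,\ \frac52,\ 3$ |
| Square roots | $\sqrt2,\ \sqrt3,\ \sqrt5,\ \sqrt6,\ \sqrt7,\ \sqrt8$ |
| Other quadratic numbers | $\frac{1+\sqrt5}2,\ \frac{1+\sqrt{13}}2,\ \frac{1+\sqrt{17}}2,\ \frac{1+\sqrt{21}}2,\ 1+\sqrt2,\ 1+\sqrt3,\ \frac{3+\sqrt5}2$ |

**Example 2.** *The number $3+\sqrt2$ belongs to $\mathcal P_2$. Its conjugate $p=3-\sqrt2$ has $M(p)=7>p^4$, so it needs at least five unknowns. Five suffice, by Lemma 4 with $c=1$ and $Q(z)=z^2-6z+7$, because $Q^+(p)=6p<p^5$. The other entries of Table 2 follow from Corollary 1(iii).*

**Table 2.** The least $N$ with $p\in\mathcal P_N$.

| $p$ | $5/2$ | $8/3$ | $3/2$ | $4/3$ | $3-\sqrt2$ | $201/100$ | $11/10$ |
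|---|---|---|---|---|---|---|---|
| $N$ | 2 | 3 | 3 | 5 | 5 | 8 | 26 |

**Example 3.** *Newton's method can have order $5/2$ at a simple solution of two analytic equations. Lemma 4 with $c=2$, $r=3/2$, $Q(z)=2z-3$ and $N=2$ gives an orbit of this order for*

$$\Phi(\xi_0,\xi_1)=(\xi_0\xi_1,\ \xi_1^2-\xi_0^3).$$

*The vector field $x-\Phi(x)$ has the identity as its linear part. By Poincaré's linearization theorem [21], there is an analytic germ $H$ with $H(0)=0$, $H'(0)=I$ and $H'(x)(x-\Phi(x))=H(x)$. Thus $\Phi$ is the Newton map of $H$. By [8], the starting points giving this order are exceptional.*

**Example 4.** *In Theorem 2, one cannot always take $N=d$. Let $p>1$ be the positive root of*

$$z^7-z^2-1=(z^2-z+1)(z^5+z^4-z^2-z-1).$$

*Every root satisfies $|z|^7\le|z|^2+1$, and hence $|z|\le p$. So $p$ is a weak Perron number of degree at most five, and $M(p)\le p^5$. However, $p^5=1+p^{-2}<2$, so $S_p\cap[0,2)$ contains the seven numbers $0,1,p,\dots,p^5$. Inequality (6) with $T=2$ gives $7\le N+1$. Thus $p\notin\mathcal P_5$.*

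**Example 5.** *Take $m=4$ in scheme (2), for which the stated order is eight. By Theorem 3, each of $6$, $43/7$ and $8-\sqrt2$ is the limit of the COC on some polynomial system. The limit $43/7$ cannot occur at a simple solution of two smooth equations, since $43<7^2$. The limit $2\pi$ occurs in a Banach space, but never at a simple solution of a finite smooth system.*

## 4. Conclusions

For smooth iterations in finitely many unknowns, the limits in $(1,\infty)$ of the COC and the ACOC on orbits of dimension at most $d$ are exactly the algebraic numbers with $M(p)\le p^d$. For a given number of unknowns, this leaves finitely many candidates in each bounded range, whatever the smooth method and the starting point. At simple solutions, scheme (2) attains exactly the algebraic orders $p\ge2m-2$ on smooth finite systems, and all real orders $p\ge2m-2$ in Banach spaces.

Two questions are not settled here. One is to describe the irrational elements of $\mathcal P_N$ exactly for $N\ge3$, where the necessary condition (4) and the sufficient condition (11) differ by the factor $2^\nu$. The other is to find the least number of equations on which scheme (2) attains a given order.
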